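# A Pointwise Proof of the Reduction Theorem in Wirth's Free-Variable Framework for Hilbert's epsilon

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Reduction Theorem of Wirth's free-variable framework justifies extending the side conditions of a proof attempt, instantiating its variables globally, and instantiating the free atoms of a lemma. The known proof constructs raising functions by recursion and must control their dependencies while doing so. We give a simpler proof, in which the construction takes place on a single ordinary valuation and raising functions enter only by composition. Two short, independent lemmas suffice. They yield the Reduction Theorem, the Main Lemma on substitution, and the existence of compatible raising-valuations, with no finiteness restriction on conditions or substitutions. The assumptions are those used in the original proof: an abstract two-valued semantics, full function universes for choice-conditioned variables of function type, and choice functions for the variables whose values must be chosen.

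## Contents

1 Overview · 2 Introduction to the Pointwise Method · 3 Formal Presentation of the Syntax · 4 Formal Presentation of the Semantics · 5 Reduction · 6 Summary and Discussion · 7 Conclusion · A Related Arguments in the Literature · Proofs · References

# 1 Overview

## 1.1 Localizing the Result

In the framework of [Wirth, 2024], a proof attempt contains *free atoms*, read universally, and *variables*, read existentially. A solution gives each variable a value as a function of some of the atoms. A *variable-condition* limits which atoms a variable may read. A *choice-condition* obliges some variables to behave like ε-terms.

The main theorem of that paper is its Theorem 8.5 (Reduction), which is Theorem 5.3 below. Its difficult part says that a global substitution preserves reduction, provided that the relevant ε-axioms, after substitution, are added as goals. The simplest earlier proof known to us is the one given there. It rests on a Main Lemma (Lemma 7.11), which in turn rests on an existence theorem (Theorem 7.5). We prove all three at full strength, under the presuppositions of § 4.1, and use no result of that paper.

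## 1.2 New in This Proof compared to [Wirth, 2024]

1. **The recursion involves no raising.** It turns one ordinary valuation into another (Lemma 4.5). No well-definedness argument is interleaved with it.
2. **Dependencies are handled without logic.** Any map on valuations that is local along the variable-condition can be composed with a raising-valuation (Lemma 4.6).
3. **The existence theorem is no longer a prerequisite.** The Main Lemma follows directly from the two lemmas, with no auxiliary choice-condition or intermediate raising-valuation. The existence theorem follows from the same lemmas with the empty substitution.

The values that we assign to the variables are Wirth's. The simplification lies in how they are constructed and verified; § 6 gives a detailed comparison.

## 1.3 Organization

After an example in § 2, we give all definitions and statements in §§ 3–5. For completeness, § 5 also covers the theorems on the quantifier rules and on extensionality. We discuss the proof in § 6 and conclude in § 7. Earlier work is credited in § A. Except for a few immediate arguments, the proofs are collected at the end. For the Reduction Theorem, only the proofs of Lemmas 4.5, 4.6, 4.8 and Theorem 5.3 are needed.

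# 2 Introduction to the Pointwise Method

Suppose that a goal $G\sigma$ is true under a valuation $\eta$. Then $G$ is true if each variable $x$ takes the value that $x\sigma$ has under $\eta$. These values may violate the choice-condition, however.

**Example 2.1 (Choosing Again)** Over the natural numbers, let $a$ be a free atom. Let $x$ stand for $\varepsilon v.\,(v>a)$ and $y$ for $\varepsilon v.\,(v=x+1)$. Suppose that the goal depends on neither variable, and apply $\sigma=\{x\mapsto 0\}$.

The new condition on $y$ forces $y=1$. Evaluating $\sigma$ thus gives $x=0$ and $y=1$, which violates the old condition on $x$. We choose again, say $x=a+1$. This breaks the condition on $y$, so we also choose $y=a+2$. The truth of the goal is unaffected.

The value of $a$ stayed fixed throughout. Each new value was computed from the values of symbols on which the variable was already allowed to depend. So we can carry out the computation separately for every value of $a$, and no forbidden dependency can arise. The general proof makes these two observations precise.

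# 3 Formal Presentation of the Syntax

Apart from Definition 4.4, the notions of §§ 3–5 are Wirth's, in lighter notation.

## 3.1 Basic Notions and Notation

For a relation $R$, we write $R^+$ and $R^*$ for its transitive and its reflexive transitive closure. We put
$$R\langle X\rangle=\{z\mid z\,R\,x\text{ for some }x\in X\},\qquad \langle X\rangle R=\{z\mid x\,R\,z\text{ for some }x\in X\},$$
and abbreviate $R\langle\{x\}\rangle$ to $R\langle x\rangle$.

$R$ is *well-founded* if every non-empty set has an element with no $R$-predecessor in that set. As is well known, $R^+$ is then well-founded too: if $X$ has no $R^+$-minimal element, then $\langle X\rangle R^*$ has no $R$-minimal element.

## 3.2 Variables, Atoms, and Substitutions

There are three disjoint sets of typed symbols: the *variables* $\mathbb V$, the *free atoms* $\mathbb A$, and the *bound atoms* $\mathbb B$. Only the last can be bound. Put $\mathbb{VA}=\mathbb V\cup\mathbb A$. By $\mathbb V(E)$, $\mathbb{VA}(E)$, etc., we denote the symbols of the respective kind that occur free in $E$.

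A *sequent* is a list of formulas without free occurrences of bound atoms. Substitutions respect types and avoid capture, and $x\sigma=x$ for $x\notin\mathrm{dom}(\sigma)$. A substitution *on* $\mathbb V$ (or *on* $\mathbb A$) has its domain within that set, and no bound atom occurs free in its values.

## 3.3 Variable-Conditions and Choice-Conditions

**Definition 3.1 (Consistency)** A *variable-condition* is a pair $(P,N)$ with $P\subseteq\mathbb{VA}\times\mathbb V$ and $N\subseteq\mathbb V\times\mathbb A$. It is *consistent* if $P$ is well-founded and there is no *forbidden cycle* $a\,P^+\,x\,N\,a$.

By § 3.1 we have at once:

**Corollary 3.2** *If $(P,N)$ is consistent, $P_0\subseteq P^+$, and $N_0\subseteq N$, then $(P_0,N_0)$ is consistent.*

**Definition 3.3 (Choice-Condition, Context)** Let $(P,N)$ be consistent. A *$(P,N)$-choice-condition* is a partial function $C$ on $\mathbb V$ with values of the form
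$$C(y)=\lambda v_0,\dots,v_{l-1}.\ \varepsilon v_l.\ B_y\qquad(l\ge0),$$
subject to the following:

1. The $v_i$ are distinct bound atoms of types $\alpha_i$, and $B_y$ is a formula with $\mathbb B(B_y)\subseteq\{v_0,\dots,v_l\}$.
2. $y$ has type $\alpha_0,\dots,\alpha_{l-1}\to\alpha_l$.
3. $\mathbb{VA}(B_y)\subseteq P^+\langle y\rangle$.

We call $\alpha_l$ the *choice type* of $y$, and $\mathcal C=(C,(P,N))$ a *context*. We put
$$B_y^\bullet=B_y\{v_l\mapsto y(v_0,\dots,v_{l-1})\},\qquad Q_C(y)=\forall v_0\dots\forall v_{l-1}.\ \big((\exists v_l.\,B_y)\Rightarrow B_y^\bullet\big).$$
For $l=0$, argument lists are omitted. For $O\subseteq\mathrm{dom}(C)$, let $Q_C(O)$ be the set of the one-formula sequents $Q_C(y)$ with $y\in O$.

## 3.4 Extensions and σ-Updates

**Definition 3.4 (Extension)** A context $(C',(P',N'))$ *extends* a context $(C,(P,N))$ if $C\subseteq C'$, $P\subseteq P'$, and $N\subseteq N'$.

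**Definition 3.5 (σ-Update)** For a substitution $\sigma$ on $\mathbb V$, let
$$D_\sigma=\{(z,x)\mid x\in\mathrm{dom}(\sigma),\ z\in\mathbb{VA}(x\sigma)\}.$$
It is a *$(P,N)$-substitution* if $(P\cup D_\sigma,N)$ is consistent. In that case, the *σ-update* of a context $(C,(P,N))$ is $(C',(P',N))$, where $P'=P\cup D_\sigma$, and $C'$ is defined on $\mathrm{dom}(C)\setminus\mathrm{dom}(\sigma)$ by $C'(y)=C(y)\sigma$.

The σ-update is again a context, because each symbol in $\mathbb{VA}(B_y\sigma)$ occurs in $B_y$ or is a $D_\sigma$-predecessor of a variable that does. Wirth's names for these two notions are "extended extension" and "extended σ-update".

# 4 Formal Presentation of the Semantics

## 4.1 Semantic Presuppositions

Fix a structure $\mathcal S$. For each type $\alpha$, it provides a universe $\mathcal S_\alpha$ and a default element of it. A *valuation* maps symbols to objects of their types. Under a valuation $\eta$ that covers its free symbols, a term or formula $E$ has a value $[\![E]\!]_\eta$. As in [Wirth, 2024, § 7.1], the logic is left open except for these properties:

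- **(Explicitness)** $[\![E]\!]_\eta$ depends only on the values of the free symbols of $E$.
- **(Substitution)** $[\![E\sigma]\!]_\eta$ is the value of $E$ under $x\mapsto[\![x\sigma]\!]_\eta$.
- **(Valuation)** For symbols, $[\![x]\!]_\eta=\eta(x)$ and $[\![y(v_0,\dots,v_{l-1})]\!]_\eta=\eta(y)(\eta(v_0),\dots,\eta(v_{l-1}))$.
- The quantifiers and connectives that we display have their classical meaning.

A sequent is true if one of its formulas is. A set of sequents is true if all its members are.

For a choice-conditioned variable with $l>0$, the universe of its type is taken to contain all functions $\mathcal S_{\alpha_0}\times\dots\times\mathcal S_{\alpha_{l-1}}\to\mathcal S_{\alpha_l}$. Wirth's proof of Theorem 7.5 uses this tacitly when it defines such a value argument by argument; see also § 6.2.

**Definition 4.1 (Availability of Choice)** *Choice is available on* $U\subseteq\mathrm{dom}(C)$ if we are given, for each choice type $\alpha$ of a variable in $U$, a function $c_\alpha$ from the power-set of $\mathcal S_\alpha$ to $\mathcal S_\alpha$ with $c_\alpha(X)\in X$ for all $X\ne\emptyset$.

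We make no other use of the Axiom of Choice.

## 4.2 Raising-Valuations and Compatibility

A *state* is a valuation of $\mathbb{VA}$. The letter $\tau$ always denotes a valuation of $\mathbb A$.

**Definition 4.2 (Raising-Valuation)** A *raising-valuation* $\pi$ consists of a relation $S_\pi\subseteq\mathbb A\times\mathbb V$ and, for each variable $x$, a function $\pi(x)$ from the valuations of $S_\pi\langle x\rangle$ to the universe of the type of $x$. We say that $x$ *reads* the atoms in $S_\pi\langle x\rangle$. The state $\pi[\tau]$ extends $\tau$ by
$$\pi[\tau](x)=\pi(x)\big(\tau|_{S_\pi\langle x\rangle}\big).$$
We say that $\pi$ *solves* a set of sequents if that set is true in $\pi[\tau]$ for every $\tau$.

In Wirth's notation, $\pi[\tau]$ is $\mathsf e(\pi)(\tau)\uplus\tau$, and "solved by $\pi$" is "$(\pi,\mathcal S)$-valid".

**Definition 4.3 (Compatibility, Validity)** A state $\eta$ *obeys $C$ at* $y\in\mathrm{dom}(C)$ if, for every valuation $\chi$ of $\{v_0,\dots,v_l\}$, truth of $B_y$ in $\eta\uplus\chi$ implies truth of $B_y^\bullet$ in $\eta\uplus\chi$.

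A raising-valuation $\pi$ is *compatible* with the context $\mathcal C=(C,(P,N))$ if

1. $(P\cup S_\pi,N)$ is consistent, and
2. every $\pi[\tau]$ obeys $C$ at every $y\in\mathrm{dom}(C)$.

A set of sequents is *$\mathcal C$-valid* if some $\pi$ compatible with $\mathcal C$ solves it.

By item 1, if $x\,N\,a$, then $x$ does not read $a$ under a compatible $\pi$.

## 4.3 Local Maps

**Definition 4.4 (Local Map)** Let $L\subseteq\mathbb{VA}\times\mathbb V$. A map $F$ from states to states is *$L$-local* if it does not change the values of free atoms and, for each variable $x$, the value $F(\eta)(x)$ depends only on the restriction of $\eta$ to $L^*\langle x\rangle$.

The first of our two lemmas does not mention raising-valuations. The second does not mention formulas.

**Lemma 4.5 (Pointwise Substitution and Choice)** *Let $(C,(P,N))$ be a context, let $\sigma$ be a substitution on $\mathbb V$, and let choice be available on $U\subseteq\mathrm{dom}(C)$. There is a $(P\cup D_\sigma)$-local map $F$ such that, for every state $\eta$:*

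1. *$[\![E]\!]_{F(\eta)\uplus\chi}=[\![E\sigma]\!]_{\eta\uplus\chi}$ for every term or formula $E$ with $\mathbb V(E)\cap U=\emptyset$ and every valuation $\chi$ of bound atoms covering $\mathbb B(E)$.*
2. *$F(\eta)$ obeys $C$ at every $y\in U$.*

**Lemma 4.6 (Composition)** *Let $F$ be $L$-local and let $\rho$ be a raising-valuation. There is a raising-valuation $\pi$ with*
$$S_\pi=(L\cup S_\rho)^+\cap(\mathbb A\times\mathbb V)\qquad\text{and}\qquad\pi[\tau]=F(\rho[\tau])\ \text{ for all }\tau.$$

## 4.4 Existence of Compatible Raising-Valuations

The following is Theorem 7.5 of [Wirth, 2024]. We do not need it for the Reduction Theorem.

**Theorem 4.7 (Existence)** *Let $\mathcal C=(C,(P,N))$ be a context with choice available on $\mathrm{dom}(C)$. Let $R$ be either of*
$$R_{\min}=P^+\cap(\mathbb A\times\mathbb V),\qquad R_{\max}=\{(a,x)\in\mathbb A\times\mathbb V\mid\text{there is no }z\text{ with }x\,P^*\,z\,N\,a\}.$$
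*Then some $\pi$ with $S_\pi=R$ is compatible with $\mathcal C$. Given a raising-valuation $\rho$ with $S_\rho\subseteq R$, we can also achieve $\pi[\tau](x)=\rho[\tau](x)$ for all $\tau$ and all $x\in\mathbb V\setminus\mathrm{dom}(C)$.*

## 4.5 The Main Lemma on Substitution

The following is Lemma 7.11 of [Wirth, 2024], without its requirement that $O$ and $O'$ be disjoint. For the variables in $O$, the substituted terms are assumed to be correct choices. The variables in $O'$ are chosen again.

**Lemma 4.8 (Main Lemma)** *Let $\mathcal C=(C,(P,N))$ be a context, $\sigma$ a $(P,N)$-substitution, and $\mathcal C'$ the σ-update of $\mathcal C$. Put $M=\mathrm{dom}(\sigma)\cap\mathrm{dom}(C)$. Let $O\subseteq M$ and $O'\subseteq\mathrm{dom}(C)$ satisfy*
$$M\subseteq O\cup O'\qquad\text{and}\qquad\langle O'\rangle P^+\cap\mathrm{dom}(C)\subseteq O',\tag{1}$$
*and let choice be available on $O'$. Suppose that $\pi'$ is compatible with $\mathcal C'$ and solves $Q_C(O)\sigma$. Then there is a $\pi$ compatible with $\mathcal C$ such that:*

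1. *$[\![E]\!]_{\pi[\tau]\uplus\chi}=[\![E\sigma]\!]_{\pi'[\tau]\uplus\chi}$ for every term or formula $E$ with $\mathbb V(E)\cap O'=\emptyset$, every $\tau$, and every valuation $\chi$ of bound atoms covering $\mathbb B(E)$.*
2. *For every set $G$ of sequents with $\mathbb V(G)\cap O'=\emptyset$: $\pi$ solves $G$ iff $\pi'$ solves $G\sigma$.*

# 5 Reduction

**Definition 5.1 (Reduction)** For sets of sequents $G_0$ and $G_1$, we say that $G_0$ *$\mathcal C$-reduces to* $G_1$ if every $\pi$ that is compatible with $\mathcal C$ and solves $G_1$ also solves $G_0$.

## 5.1 Mutual Reduction of the Quantifier Rules

Each rule acts on a sequent $\Gamma\ \Phi\ \Pi$ in a context $(C,(P,N))$. The term $t$, the free atom $a$, and the variable $x$ have the type of $v$, and $\mathbb B(t)=\emptyset$.

- **γ-rules.** Here $(\Phi,H)$ is $(\exists v.A,\ A)$ or $(\neg\forall v.A,\ \neg A)$. The new sequent is $H\{v\mapsto t\}\ \Gamma\ \Phi\ \Pi$. The context is unchanged.
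- **δ⁻-rules.** Here $(\Phi,H)$ is $(\forall v.A,\ A)$ or $(\neg\exists v.A,\ \neg A)$, and $a\notin\mathrm{dom}(P)\cup\mathbb A(\Gamma,A,\Pi)$. The new sequent is $H\{v\mapsto a\}\ \Gamma\ \Pi$. The pairs $\mathbb V(\Gamma,A,\Pi)\times\{a\}$ are added to $N$.
- **δ⁺-rules.** Here $(\Phi,H,\overline H)$ is $(\forall v.A,\ A,\ \neg A)$ or $(\neg\exists v.A,\ \neg A,\ A)$, and $x\notin\mathrm{dom}(C\cup P\cup N)\cup\mathbb V(A)$. The new sequent is $H\{v\mapsto x\}\ \Gamma\ \Pi$. The pair $(x,\varepsilon v.\overline H)$ is added to $C$, and $\mathbb{VA}(A)\times\{x\}$ to $P$.

The following is Theorem 8.3 of [Wirth, 2024].

**Theorem 5.2 (Quantifier Rules)** *Each of these rules yields a context $\mathcal C'$ extending the given one. The singleton sets of the old and the new sequent $\mathcal C'$-reduce to each other.*

## 5.2 Monotonicity and Instantiation

We come to the main theorem, Theorem 8.5 of [Wirth, 2024].

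**Theorem 5.3 (Reduction)** *Let $\mathcal C=(C,(P,N))$ be a context, and let $G_0,G_1$ be sets of sequents.*

**1. (Monotonicity)** *Let the context $\mathcal C'$ extend $\mathcal C$.*

- *(a) If $G_0$ is $\mathcal C'$-valid, then it is $\mathcal C$-valid.*
- *(b) If $G_0$ $\mathcal C$-reduces to $G_1$, then it $\mathcal C'$-reduces to $G_1$.*

**2. (Instantiation of Variables)** *Let $\sigma$ be a $(P,N)$-substitution, let $\mathcal C'$ be the σ-update of $\mathcal C$, and let $\mathbb V(G_0,G_1)\subseteq V\subseteq\mathbb V$. Put*
$$M=\mathrm{dom}(\sigma)\cap\mathrm{dom}(C),\qquad O=M\cap P^*\langle V\rangle,\qquad O'=\mathrm{dom}(C)\cap\langle M\setminus O\rangle P^*,$$
*and let choice be available on $O'$.*

- *(a) If $G_0\sigma\cup Q_C(O)\sigma$ is $\mathcal C'$-valid, then $G_0$ is $\mathcal C$-valid.*
- *(b) If $G_0$ $\mathcal C$-reduces to $G_1$, then $G_0\sigma$ $\mathcal C'$-reduces to $G_1\sigma\cup Q_C(O)\sigma$.*

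**3. (Instantiation of Free Atoms)** *If $\nu$ is a substitution on $\mathbb A$ with $\mathbb V(G_0)\times\mathrm{dom}(\nu)\subseteq N$, then $G_0\nu$ $\mathcal C$-reduces to $G_0$.*

## 5.3 Validity of Extensionality

**Corollary 5.4 (Extensionality)** *Let $\mathcal C=(C,(P,N))$ be a context with choice available on $\mathrm{dom}(C)$, and let $=$ denote identity. A single $\pi$ compatible with $\mathcal C$ solves all the formulas*
$$(\forall v.\,(A_0\Leftrightarrow A_1))\ \Rightarrow\ x_0=x_1$$
*for which $C(x_0)=\varepsilon v.A_0$ and $C(x_1)=\varepsilon v.A_1$.*

**Proof of Corollary 5.4** Take the $\pi$ constructed for Theorem 4.7. By equation (3) in the proof of Lemma 4.5, $\pi[\tau](x_i)$ is $c_\alpha$ applied to the extension of $A_i$ under $\pi[\tau]$, where $\alpha$ is the type of $v$. The premise says that the two extensions coincide. **Q.e.d. (Corollary 5.4)**

Theorem 8.6 of [Wirth, 2024] is the case in which $x_0$ and $x_1$ have just been added to the context. Its statement asks for choice functions only for the earlier choice types. Its proof, like ours, also uses one for the type of $v$.

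# 6 Summary and Discussion

## 6.1 What Has Been Removed?

In the original existence proof, the recursion defines functions $\pi(y)$ on *partial* valuations of the atoms. To evaluate $B_y$, it extends such a valuation arbitrarily and applies the part of $\pi$ constructed so far. The result must then be shown not to depend on the extension. For this, the relation $S_\pi$ must be fixed in advance and proved to be closed under $P$.

The original Main Lemma must then be fitted to that theorem. It forms an auxiliary variable-condition, proves that a restriction of $C$ is a choice-condition over it, and builds an intermediate raising-valuation, with another well-definedness argument. After applying the existence theorem, it recovers the values of the variables from the result. Together with that of the Reduction Theorem, these proofs have twenty labelled claims.

Here the recursion receives a total state, so there is nothing to extend and no relation $S_\pi$ to prepare. Substitution and choice are the two clauses of one definition, so none of the intermediate objects arises. What remains of the dependency analysis is one induction for locality and the proof of Lemma 4.6.

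## 6.2 On the Function Universes

The presupposition on function universes in § 4.1 cannot simply be dropped, whichever proof is used. Suppose that $\mathcal S_\alpha$ has two elements and that the universe of $\alpha\to\alpha$ contains only the constant functions. Take $P=N=\emptyset$, the single condition $C(y)=\lambda v.\,\varepsilon w.\,(w=v)$, and $\sigma=\{y\mapsto z\}$ for another variable $z$.

Nothing is compatible with $\mathcal C$, because $y$ would have to denote the identity. The updated choice-condition, however, is empty. So item 2(a) of the Reduction Theorem would fail for $G_0=G_1=V=\emptyset$.

# 7 Conclusion

Global instantiation in Wirth's framework is justified by one map $F$ on ordinary valuations. This map is determined by the choice-condition, the substitution, the variables to be chosen again, and the choice functions. It does not depend on the solution to be transformed, nor on the negative relation $N$. Every solution is transformed by the same equation, $\pi[\tau]=F(\pi'[\tau])$.

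# A Related Arguments in the Literature

The closest work is [Wirth, 2024], which already shortens the corresponding proofs of [Wirth, 2004] considerably. Besides the framework and the statements, we take from it the plan of evaluating $\sigma$ outside $O'$ and choosing by well-founded recursion inside $O'$. The use of a transitive closure for $S_\pi$ and the cases in the verification of Lemma 4.8 also come from there. Our routine arguments for items 1 and 3 of Theorem 5.3, for Theorem 5.2, and for the two relations of Theorem 4.7 follow Wirth's in substance. Without choice-conditions, the transformation of solutions along a substitution appears already in [Wirth, 1998, Lemma 3.6].

The individual tools are classical. For raising, see [Miller, 1992]. For the interpretation of ε by a choice function, and the extensionality that results, see [Asser, 1957] and [Leisenring, 1969]. That dependencies compose when functions are composed is folklore. Treating Skolem functions through the completed assignments they produce is customary for dependency quantified Boolean formulas; see e.g. [Chew & Peitl, 2026].

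Liberalized δ-rules are proved sound for Skolem terms in [Hähnle & Schmitt, 1994], and are studied with ε-terms in [Giese & Ahrendt, 1999]. Those papers concern calculi without Wirth's variable-conditions and choice-conditioned variables.

# Proofs

**Proof of Lemma 4.5**

Fix a state $\eta$. We define the state $\hat\eta=F(\eta)$ by recursion along $P^+$. For $x\in\mathbb{VA}\setminus U$, put
$$\hat\eta(x)=[\![x\sigma]\!]_\eta.\tag{2}$$
For $y\in U$, in the notation of Definition 3.3, put
$$\hat\eta(y)(d_0,\dots,d_{l-1})=c_{\alpha_l}\Big(\big\{d_l\in\mathcal S_{\alpha_l}\ \big|\ B_y\text{ is true in }\hat\eta|_{\mathbb{VA}(B_y)}\uplus\{v_i\mapsto d_i\mid i\le l\}\big\}\Big).\tag{3}$$
This is a recursion because $\mathbb{VA}(B_y)\subseteq P^+\langle y\rangle$. By (2), free atoms keep their values.

*Item 1.* By (Substitution), $[\![E\sigma]\!]_{\eta\uplus\chi}$ is the value of $E$ under $x\mapsto[\![x\sigma]\!]_{\eta\uplus\chi}$. This valuation agrees with $\chi$ on $\mathbb B(E)$, and by (2) with $\hat\eta$ on $\mathbb{VA}(E)$. Now apply (Explicitness).

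*Item 2.* Let $B_y$ be true in $\hat\eta\uplus\chi$, and put $d_i=\chi(v_i)$. The set in (3) contains $d_l$, so it also contains the chosen element $\hat\eta(y)(d_0,\dots,d_{l-1})$. By (Substitution) and (Valuation), this says that $B_y^\bullet$ is true in $\hat\eta\uplus\chi$.

*Locality.* Let $\eta_1$ and $\eta_2$ agree on $X=(P\cup D_\sigma)^*\langle x\rangle$. We show $\hat\eta_1(z)=\hat\eta_2(z)$ for all $z\in X$, by induction along $P^+$. If $z\notin U$, then $\mathbb{VA}(z\sigma)\subseteq X$, so (2) gives equal values. If $z\in U$, then $\mathbb{VA}(B_z)\subseteq P^+\langle z\rangle\subseteq X$, so (3) gives equal values by the induction hypothesis.

**Q.e.d. (Lemma 4.5)**

**Proof of Lemma 4.6**

Put $R=(L\cup S_\rho)^+\cap(\mathbb A\times\mathbb V)$, and let $x$ be a variable. Every atom in $L^*\langle x\rangle$ belongs to $R\langle x\rangle$. So does every atom read under $\rho$ by a variable in $L^*\langle x\rangle$. Hence $\tau|_{R\langle x\rangle}$ determines $\rho[\tau]$ on $L^*\langle x\rangle$, and by locality it determines $F(\rho[\tau])(x)$.

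Let $\pi(x)$ send $\tau|_{R\langle x\rangle}$ to that value. Every valuation of $R\langle x\rangle$ is such a restriction, since it can be completed with default elements. Then $S_\pi=R$, and $\pi[\tau]$ agrees with $F(\rho[\tau])$ on $\mathbb V$. On $\mathbb A$, both equal $\tau$.

**Q.e.d. (Lemma 4.6)**

**Proof of Theorem 4.7**

We first check that
$$(P\cup R)^+\cap(\mathbb A\times\mathbb V)=R,\qquad\text{and that }a\,R\,x\,N\,a\text{ never holds.}\tag{4}$$
For $R_{\min}$, this is immediate from the consistency of $(P,N)$. For $R_{\max}$, the second part holds by definition. For the first part, no edge of $P\cup R$ enters an atom, so a path from an atom $a$ to $x$ has the form $a\,P^+\,x$ or $a\,R\,w\,P^*\,x$. If $x\,P^*\,z\,N\,a$ held, the first form would contradict consistency and the second would contradict $a\,R\,w$. Thus $a\,R\,x$.

Moreover, $P\cup R$ is well-founded. Indeed, a non-empty subset of $\mathbb{VA}$ either contains an atom, which is minimal, or consists of variables, between which $R$ has no edges. By (4), $(P\cup R,N)$ is therefore consistent.

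If no $\rho$ is given, let $\rho$ assign default elements. By adding dummy arguments, we may assume $S_\rho=R$. Take $F$ from Lemma 4.5 with $\sigma=\emptyset$ and $U=\mathrm{dom}(C)$, and take $\pi$ from Lemma 4.6 with $L=P$. Then $S_\pi=R$ by (4). Each $\pi[\tau]$ obeys $C$ throughout $\mathrm{dom}(C)$ by Lemma 4.5(2), and agrees with $\rho[\tau]$ elsewhere by Lemma 4.5(1).

**Q.e.d. (Theorem 4.7)**

**Proof of Lemma 4.8**

Write $\mathcal C'=(C',(P',N))$. Take $F$ from Lemma 4.5 with $U=O'$, and take $\pi$ from Lemma 4.6 with $L=P'$ and $\rho=\pi'$. Item 1 is then Lemma 4.5(1), and item 2 follows from it. Since $P\cup S_\pi\subseteq(P'\cup S_{\pi'})^+$, the pair $(P\cup S_\pi,N)$ is consistent by Corollary 3.2.

It remains to show that $\pi[\tau]$ obeys $C$ at each $y\in\mathrm{dom}(C)$. For $y\in O'$, this is Lemma 4.5(2). Let $y\notin O'$. By the second part of (1), no variable of $O'$ occurs in $B_y$, and hence none occurs in $B_y^\bullet$. By item 1, our task is therefore to show, for all $\chi$:

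> if $B_y\sigma$ is true in $\pi'[\tau]\uplus\chi$, then so is $B_y^\bullet\sigma$.

For $y\in O$, this follows from the truth of $Q_C(y)\sigma$ in $\pi'[\tau]$. Otherwise $y\notin\mathrm{dom}(\sigma)$, by the first part of (1). As $\sigma$ neither replaces bound atoms nor introduces free occurrences of them, we then have
$$B_y^\bullet\sigma=(B_y\sigma)\{v_l\mapsto y(v_0,\dots,v_{l-1})\}.$$
So the required implication says that $\pi'[\tau]$ obeys $C'$ at $y$, which holds by the compatibility of $\pi'$.

**Q.e.d. (Lemma 4.8)**

**Proof of Theorem 5.2**

*The new context.* In a δ⁻-step, the new $N$-edges end in $a$, where no $P$-edge starts. In a δ⁺-step, the new $P$-edges end in $x$, where no edge, old or new, starts. So neither step creates a forbidden cycle. The δ⁺-step preserves well-foundedness: a $P$-minimal element of $X\setminus\{x\}$ is minimal in $X$ for the new relation, and $x$ is minimal in $\{x\}$. The new entry of $C$ meets Definition 3.3 by construction.

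*Mutual reduction.* By (Substitution), $H\{v\mapsto t\}$ is true iff $H$ is true with $v$ given the value of $t$. So, in each state, the added formula of a γ-rule implies $\Phi$, which makes its two sequents equivalent. Likewise, in a δ-rule, $\Phi$ implies the added formula, so the old sequent implies the new one.

For the converse in a δ-rule, let $\pi$ be compatible with $\mathcal C'$, and let the old sequent be false in $\pi[\tau]$. Then $\Gamma$ and $\Pi$ are false, and $H$ is false for some value $d$ of $v$.

For δ⁺, $\overline H$ is true for $d$. By compatibility, $\overline H\{v\mapsto x\}$ is true. So the new sequent is false in $\pi[\tau]$.

For δ⁻, let $\tau'$ be $\tau$ with the value of $a$ changed to $d$. The atom $a$ does not occur in the old sequent, and the new $N$-edges prevent the variables of that sequent from reading it. So $\pi[\tau']$ and $\pi[\tau]$ agree on $\mathbb{VA}(\Gamma,H,\Pi)$, and the new sequent is false in $\pi[\tau']$.

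**Q.e.d. (Theorem 5.2)**

**Proof of Theorem 5.3**

*Item 1.* By Corollary 3.2 and $C\subseteq C'$, whatever is compatible with $\mathcal C'$ is compatible with $\mathcal C$. Both (a) and (b) follow.

*Item 2.* The two inclusions (1) are immediate from the definition of $O'$. The complement of $P^*\langle V\rangle$ contains $M\setminus O$ and is closed under $P$-successors, so it contains $O'$. Hence no variable of $O'$ occurs in $G_0$ or $G_1$.

Let $\pi'$ be compatible with $\mathcal C'$ and solve $Q_C(O)\sigma$. Lemma 4.8 gives a $\pi$ compatible with $\mathcal C$ such that
$$\pi\text{ solves }G_i\quad\text{iff}\quad\pi'\text{ solves }G_i\sigma\qquad(i=0,1).$$
For (a), start from such a $\pi'$ that also solves $G_0\sigma$; then $\pi$ solves $G_0$. For (b), if $\pi'$ solves $G_1\sigma$, then $\pi$ solves $G_1$ and hence $G_0$, so $\pi'$ solves $G_0\sigma$.

*Item 3.* Let $\pi$ be compatible with $\mathcal C$ and solve $G_0$. Given $\tau$, define $\tau'(a)=[\![a\nu]\!]_{\pi[\tau]}$ for $a\in\mathbb A$. Then $\tau'$ differs from $\tau$ only on $\mathrm{dom}(\nu)$. By the hypothesis on $N$, no variable of $G_0$ reads an atom of this set. Hence $\pi[\tau'](z)=[\![z\nu]\!]_{\pi[\tau]}$ for all $z\in\mathbb{VA}(G_0)$. Since $G_0$ is true in $\pi[\tau']$, (Substitution) and (Explicitness) show that $G_0\nu$ is true in $\pi[\tau]$.

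**Q.e.d. (Theorem 5.3)**
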